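# Community Recovery in Every Graph in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of two communities from noisy pairwise parity measurements. Chen, Kamath, Suh and Tse showed that the information limit can be reached in nearly linear time on rings, lines, grids and small-world graphs of sufficiently large locality radius. We remove all assumptions on the measurement graph and on the sampling rates. Whenever some estimator succeeds with $m$ measurements on $n$ nodes, our algorithm succeeds with $(1+\epsilon)m$ measurements, in time $O(m\log^3 n)+n^{1+o(1)}$.

## 1 Introduction

Many clustering tasks come with data about pairs of objects. In the simplest version, each of $n$ nodes belongs to one of two communities, and a measurement reports, with error probability $\theta$, whether two given nodes belong to the same one. This is the censored block model [2]. One application is haplotype phasing [4], where the nodes are genetic variants and the sequencing technology dictates which pairs can be measured.

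For uniformly sampled pairs, exact recovery has a sharp threshold, which semidefinite programming attains [3]. Chen, Kamath, Suh and Tse [1] considered measurements between nearby nodes. Their main theorem states that on a ring of locality radius $r\gtrsim\log^3 n$ the information limit is

$$m^*=\frac{n\log n}{2J},\qquad J:=1-e^{-\mathsf{KL}(0.5\|\theta)}=1-2\sqrt{\theta(1-\theta)},\tag{1}$$

and that it is attained in time $O(m\log n)$. They extended this to lines, grids, small-world graphs and certain nonuniform rates of bounded ratio. Their algorithms start from nearly complete subgraphs and finish by correcting single nodes. They asked for an optimal scheme on graphs that are far from spatially invariant or that have fragile cuts.

This paper gives one algorithm that attains the information limit in almost linear time on **every** measurement graph, with arbitrary and unknown sampling rates. No geometry, expansion, degree bound or symmetry is assumed. The cost of this generality is an $n^{o(1)}$ overhead in place of a logarithm.

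Other work is either tied to particular graphs or gives weaker guarantees. Sharp thresholds and efficient algorithms are known for Euclidean random graphs [5, 6, 7]. On general graphs, the conditions in [2] deteriorate with the spectral gap or the Cheeger constant, the cut-based bounds in [8] come without an efficient algorithm, and [9] concerns approximate solutions. The closest algorithmic result is due to Guruswami, Hsieh, Kothari and Manohar [10]. On any graph with $\Omega(n\log^3 n/\varepsilon^5)$ edges, they identify in polynomial time the corrupted measurements outside an $\varepsilon$ fraction of the edges. We know of no earlier almost linear time algorithm that attains the information limit on arbitrary graphs, even up to a constant factor.

Section 2 formulates the problem, Section 3 presents the algorithm and its guarantees, and Section 4 discusses limitations. All proofs are in the appendices.

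## 2 Problem Formulation

### 2.1 Sampling Model

**Measurement graph.** The labels are $x\in\{\pm1\}^n$. For a pair $e=uv$ we write $x_e=x_ux_v$. Each pair has a rate $\lambda_e\ge0$, which may depend on $n$ in any way.

**Random sampling.** Independently for each pair $e$, we take $\mathsf{Poisson}(\lambda_e)$ samples. The expected sample size is $m=\sum_e\lambda_e$. We regard the samples as the edges of a multigraph.

**Noise.** A sample $e$ carries a sign $O_e$, which equals $x_e$ with probability $1-\theta$, independently of the other samples. The error rate $\theta\in(0,1/2)$ is fixed.

This is the pairwise model of [1], with no restriction on the rates.

### 2.2 Goal: Exact Recovery Whenever It Is Possible

An estimator achieves *exact recovery* if it outputs $x$ or $-x$ with probability tending to one, uniformly in $x$. A sequence of rates $\lambda=\lambda^{(n)}$ is *recoverable* if some estimator achieves exact recovery. That estimator may know $\lambda$ and use unlimited time.

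Fix the proportions $\lambda_e/m$. We call $m^*$ the *information limit* if, for every $\epsilon>0$, sample size $(1+\epsilon)m^*$ is recoverable and $(1-\epsilon)m^*$ is not. Our main theorem does not presuppose such a sharp limit.

### 2.3 Notation

In a multigraph, $d_v$ is the degree of $v$, $\mathrm{vol}(A)=\sum_{v\in A}d_v$, $E(A,B)$ is the set of edges between $A$ and $B$, and $\partial A=E(A,A^c)$. The *conductance* of $A$ is $|\partial A|/\mathrm{vol}(A)$. The *spectral gap* is the second smallest eigenvalue of the normalized Laplacian. For functions on vertices,

$$\langle f,g\rangle=\sum_vd_vf_vg_v,\quad \|f\|^2=\langle f,f\rangle,\quad\|f\|_1=\sum_vd_v|f_v|,\quad\mathcal D(f)=\sum_{e=uv}(f_u-f_v)^2 .$$

Euclidean lengths are written $|\cdot|$. Running times count arithmetic operations.

## 3 Main Results

### 3.1 Algorithm

Once $x_ux_v$ is known, we can *contract* the pair: multiply the signs on the edges at $v$ by $x_ux_v$, merge $v$ into $u$, and delete loops. Our algorithm repeats this until few vertices remain. Its stages are specified in full in Appendices B and C.

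> **Algorithm 1: Decode-Contract**
>
> **Stage 0: splitting.** Turn each $O_e$ into two signs that are independent given $x$: a *main* sign $Y_e$, nearly as reliable as $O_e$, and a much noisier *auxiliary* sign $Z_e$.
>
> While the graph has more than $\log n$ vertices, perform the following round.
>
> - **Stage 1: decomposition.** Sparsify the graph, and cut it into pieces that are tiny or in which small sets expand well.
> - **Stage 2: approximate recovery.** On each large piece, approximately solve a semidefinite program built from $Z$.
> - **Stage 3: local refinement.** Run coordinate descent, again using $Z$.
> - **Stage 4: contraction.** Determine many relative labels by exhaustive searches on small sets, using both $Y$ and $Z$. Contract these pairs.
>
> **Output.** Maximize $\sum_eY_ey_e$ over all labelings $y$ of the remaining vertices, and undo the contractions.

Edges discarded during a round are restored for the next one.

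### 3.2 Theoretical Guarantees: Arbitrary Graphs

**Theorem 1.** *Fix $\theta\in(0,1/2)$ and $\epsilon\in(0,1]$, and let $\lambda$ be any recoverable sequence of rates. Suppose the samples are drawn with rates $\lambda'_e\ge(1+\epsilon)\lambda_e$, of total $m$. Given only $n,\theta,\epsilon$ and the samples, Decode-Contract outputs $x$ or $-x$ within*

$$O(m\log^3n)+n^{1+o(1)}$$

*operations, with probability approaching one.*

In particular, wherever an information limit $m^*$ exists, $(1+\epsilon)m^*$ samples suffice in almost linear time. This includes all the pairwise models of [1].

### 3.3 Theoretical Guarantees: Rings

Even on rings, Theorem 1 covers more than [1, Theorem 1].

**Corollary 1.** *Let the rates be equal on all pairs at cyclic distance at most $r$, and zero elsewhere. For every $r=r(n)\ge3$, the information limit is (1), and Decode-Contract attains it.*

For $r=O(\log n)$, dynamic programming computes the maximum likelihood estimate in polynomial time [4]. The corollary also covers the range between this and $r\gtrsim\log^3n$.

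### 3.4 Connection to Stable Max-Cut

Theorem 1 follows from a result in which the main signs need not be random.

**Theorem 2.** *Fix $\gamma,\mu\in(0,1)$ and $b\ge1$. Let $G$ be a multigraph with $n$ vertices and $M$ edges. Suppose that labels $x$ and edge signs $Y$ are fixed, and that*

- **(A1)** *$\sum_{e\in\partial A}Y_ex_e\ge\gamma|\partial A|$ for every vertex set $A$;*
- **(A2)** *for every $t\ge0$, at most $e^{bt}$ nonempty proper sets $A$ have $|\partial A|\le t$.*

*Let the variables $Z_ex_e$ be independent signs of mean $\mu$. With probability $1-O(1/\log n)$, Decode-Contract started from $(G,Y,Z)$ outputs $x$ or $-x$ within $O(M\log^3n)+n^{1+o(1)}$ operations.*

Condition (A1) is Bilu–Linial stability [11] with factor $(1+\gamma)/(1-\gamma)$, which may be arbitrarily close to one. Condition (A2) implies that $G$ is connected. Appendix C shows that recoverability, together with an $\epsilon$ fraction of extra samples, yields both conditions.

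### 3.5 Interpretation of the Algorithm

This subsection is informal.

Some decisions cannot be made locally. Replace each edge of an expander by a long path. A link whose samples are mostly wrong may be exposed only after both ends of its path have been labeled. The algorithm must therefore postpone doubtful decisions.

Postponement makes the remaining data atypical, and there are too few samples to give every round a fresh batch. We resolve this by making the *choice* of contracted pairs independent of $Z$, although $Z$ helps to determine their relative labels. The same auxiliary signs then behave as fresh data in every round.

This requires decoding the chosen pairs even where $Z$ is misleading. Stages 2 and 3 leave only a few errors near each pair, so the truth appears on a short local list. Stage 4 uses stability to select it.

**Remark 1 (origins of the ingredients).** Contraction of stable instances goes back to [11, 12]. Solving semidefinite programs on pieces chosen independently of the noise follows [10]. Stage 0 is an instance of the simulation property of randomized response [13]. Stage 1 adapts sparse certificates [14], the small-set decomposition of [15], and expander trimming [16]. Lemma 2 uses the barrier method [17] with the potential of [18, 19], and is close in spirit to [20]. The case distinction in Stage 4 is modeled on recursive understanding [21, 22]. Appendix C uses the Nishimori identity from spin glass theory.

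## 4 Discussion

With two communities and a fixed noise level, no sampling pattern makes exact recovery substantially more expensive than reading the data.

The result is asymptotic. Its constants are very large, and we make no claim about practical performance. On the families treated in [1], the algorithms there remain faster and do not need to know $\theta$ or $\epsilon$. We leave open whether a polylogarithmic overhead is possible on every graph, and whether the theorem extends to more communities or to multi-linked samples.

## Appendix A: Preliminaries

We use the following known algorithms. Repetition reduces their failure probabilities to the stated level.

**Fact 1.** *Consider a multigraph of volume $s\le N^2$ and an accuracy $\varepsilon\ge N^{-o(1)}$. Each of the following tasks can be done in time $sN^{o(1)}$, with failure probability at most $N^{-10}$.*

1. *Compute a minimum source–sink cut, for integer capacities at most $N^{O(1)}$ [23].*
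2. *Find a set of volume at most $s/2$ and conductance at most $\varepsilon$, or correctly report that the spectral gap is at least $\varepsilon^2/8$ (the power method and Cheeger's inequality).*
3. *Overestimate the effective resistance of every edge by a factor between $1$ and $2$ [24].*
4. *Given edge signs $Z$, find unit vectors $w_v$ of dimension $N^{o(1)}$ for which $\sum_{e=uv}Z_e\,w_u\cdot w_v$ is within $\varepsilon s$ of its maximum over all unit vectors [25], [26, Theorem 1.1].*

In item 4, the cited algorithm returns a diagonally scaled matrix exponential with diagonal entries at most one. Raising these entries to one leaves the objective unchanged, and random projection then gives explicit vectors.

**Fact 2.**

1. *(Talagrand [27].) A convex $\Lambda$-Lipschitz function of independent $[-1,1]$-valued variables exceeds its median by $t$ or more with probability at most $4e^{-t^2/(16\Lambda^2)}$.*
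2. *(Haussler [28].) Suppose a set family has VC dimension at most $k$, and the symmetric difference of any two distinct members has measure at least $\varepsilon$ under some fixed probability measure. Then its size is bounded in terms of $k$ and $\varepsilon$.*
3. *(Lieb–Thirring; see [29].) For $P,Q\succeq0$ and integers $p\ge1$, $\operatorname{tr}(Q^{1/2}PQ^{1/2})^p\le\operatorname{tr}(Q^pP^p)$.*

Finally, for $g\ge0$, the co-area formula and the Cauchy–Schwarz inequality give

$$\int_0^\infty\mathrm{vol}\{g^2>t\}\,dt=\|g\|^2,\qquad\int_0^\infty|\partial\{g^2>t\}|\,dt\le\sqrt{2\mathcal D(g)}\,\|g\|.\tag{2}$$

## Appendix B: Performance Guarantees of Decode-Contract

This appendix proves Theorem 2. Sections B.1–B.4 analyze one round on a fixed instance $(G,Y,x)$ that has $N$ vertices and satisfies (A1) and (A2). The variables $\xi_e=Z_ex_e$ are independent with mean $\mu$. We take $N$ sufficiently large, and implicit constants may depend on $\gamma,b,\mu$. Set

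$$\ell=\log N,\quad q=\lceil\log\ell\rceil,\quad L=\lfloor\ell^{1/5}\rfloor,\quad\eta=q^{-3},\quad\phi=q^{-17},\quad\rho=q^2/\ell,\quad\delta=N^{-1/q^2},$$

$$K=40/\mu^2,\qquad K_1=4(K+1),\qquad k_0=\lceil(K_1+1)\ell\rceil,\qquad c=\ell/(2b).$$

### B.1 Stage 1 produces well-connected pieces

Extract $k_0$ maximal spanning forests from $G$, one after another, and let $G_0$ be their union. It has at most $k_0N$ edges, with at most $k_0$ between any two vertices. Write $\partial_i$ for boundaries in a subgraph $G_i$. If an edge outside $G_0$ leaves $A$, then every forest has an edge leaving $A$. Hence

$$|\partial_0A|<k_0\quad\Longrightarrow\quad\partial_0A=\partial A.\tag{3}$$

**Lemma 1.** *With probability $1-N^{-3}$, in time $N^{1+o(1)}$ and without reading any signs, one can delete $O(N\ell/q)$ edges from $G_0$ to obtain a graph $G_1$ with the following property. Each component either has at most $L$ vertices, or has volume $s\ge\ell^{1.1}/2$ and satisfies:*

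- **(P1)** *all degrees are at least $\ell/(4q)$;*
- **(P2)** *all nonempty sets of volume at most $s_*:=s^{1-2\eta}/4096$ have conductance at least $\phi$;*
- **(P3)** *the spectral gap is at least $(\log s)^{-37}$;*
- **(P4)** *all but $\delta s$ edges have effective resistance at most $\rho$.*

*Proof.* See Appendix E.1. ∎

We call components with more than $L$ vertices *large pieces*. They satisfy $\log s\ge q$. In B.2 and B.3, all graph quantities refer to one large piece.

### B.2 Stage 2 gives approximate recovery in each piece

Apply Fact 1.4 with $\varepsilon=\delta$. Let $z$ be a leading unit eigenvector of $\sum_vd_vw_vw_v^\top$, computed to accuracy $o(1)$. Set $x^{(0)}_v=\operatorname{sign}(w_v\cdot z)$.

For unit vectors $(y_v)$ put $D_e=|y_u-y_v|^2/4\in[0,1]$, and define

$$\Phi=\sup_{(y_v)}\sum_e(\mu/2-\xi_e)D_e .$$

**Lemma 2.** *There is a constant $c_1>0$ such that $\mathbb E\Phi\le sN^{-c_1/q^2}$.*

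*Proof.* See Appendix E.2. ∎

**Lemma 3.** *With probability $1-N^{-9}$, after a suitable global sign change on the piece, the error set $S_0$ of $x^{(0)}$ has volume at most $s^{1-2\eta}q^{-69}$.*

*Proof.* Changing one $\xi_e$ changes $\Phi$ by at most $2$. By the bounded differences inequality, $\Phi\le\mathbb E\Phi+O(\sqrt{s\ell})$ with probability $1-N^{-10}$.

Put $y_v=x_vw_v$. Comparing the computed solution with the true labeling gives $\sum_e\xi_e(1-2D_e)\ge\sum_e\xi_e-\delta s$. Therefore $\frac\mu2\sum_eD_e\le\Phi+\delta s$. Let $\bar y=\sum_vd_vy_v/s$. By (P3),

$$\sum_vd_v|y_v-\bar y|^2\le O\big((\log s)^{37}\big)\big(sN^{-c_1/q^2}+\delta s+\sqrt{s\ell}\big)\le\tfrac14s^{1-2\eta}q^{-69}.$$

The last step uses $s^{2\eta}\le N^{4/q^3}$, $\sqrt{s\ell}\le2s^{21/22}$ and $q\le\log s$.

The matrix $\frac1s\sum_vd_vw_vw_v^\top$ equals $\bar y\bar y^\top$ plus a positive semidefinite matrix of trace $1-|\bar y|^2=o(1)$. Thus, up to sign, $z\cdot\bar y=1-o(1)$. Every vertex with $|y_v-\bar y|\le1/2$ is then labeled correctly, and Markov's inequality finishes the proof. ∎

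### B.3 Stage 3 makes the errors locally sparse

Let $h=\phi^2/4$, so that $1/h$ is an integer. For $f$ with values in $h\mathbb Z\cap[-1,1]$, define

$$\mathcal E(f)=(1-2h)\|f\|^2-\frac2\mu\sum_{e=uv}Z_ef_uf_v .$$

Start from $f=x^{(0)}$. While changing some $f_v$ by $\pm h$ within $[-1,1]$ lowers $\mathcal E$ by at least $h^2d_v$, make that change. Output $\hat x=\operatorname{sign}(f)$, breaking ties arbitrarily. A change at $v$ costs $O(d_v)$ operations and $|\mathcal E|=O(s)$, so the total cost is $O(s/h^2)$. On components with at most $L$ vertices, choose $\hat x$ arbitrarily.

**Lemma 4.** *Let $\mathcal B$ be a family of at most $N^2$ sets, each of size at most $e^{\sqrt\ell}$, chosen independently of $Z$. With probability $1-N^{-3}$, the following holds in every large piece after a suitable global sign change. The labeling $\hat x$ has at most $L$ errors in each $B\in\mathcal B$, and no error at a vertex of degree greater than $\ell^2$.*

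*Proof.* Intersect the sets with the piece and add all singletons to $\mathcal B$. Choose the sign of $x$ as in Lemma 3, and write $f_v=x_v(1-g_v)$ with $g_v\in h\mathbb Z\cap[0,2]$. Expanding,

$$\mathcal H(g):=\mathcal E(f)-\mathcal E(x)=\mathcal D(g)+2h\sum_vd_vg_v(2-g_v)+\mathcal N_1(g),\tag{4}$$

where

$$\mathcal N_i(g)=\frac2\mu\sum_{e=uv}(\xi_e-\mu)(g_u+g_v-i\,g_ug_v),\qquad i=1,2.$$

The function $\mathcal H$ is additive over the connected components of any set containing the support of $g$.

*A uniform noise bound.* Fix $B\in\mathcal B$. Consider sets $W$ of volume $\nu\ge\nu_0:=\ell^{1.05}$, all of whose connected components meet $B$. By (P1), $|W|\le j:=\lfloor4q\nu/\ell\rfloor$. A breadth-first search of $W$ from $W\cap B$ scans $\nu$ edge ends. The set $W$ is determined by $W\cap B$ and by which scans discover new members. So the number of pairs $(W,g)$ with $g$ vanishing outside $W$ is at most

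$$(|B|+1)^j(e\nu/j)^j(2/h+1)^j=\exp\big(O(q\nu/\sqrt\ell)\big).$$

For one such pair, Hoeffding's inequality shows that

$$|\mathcal N_1(g)|,\ |\mathcal N_2(g)|\le h^2\,\mathrm{vol}(W)/2\tag{5}$$

fails with probability $\exp(-\Omega(h^4\nu))$. Since $1/h=q^{O(1)}$, a union bound gives (5) for all $B,\nu,W,g$ simultaneously, with probability $1-N^{-10}$. Assume this event and the conclusion of Lemma 3.

*Errors do not spread far.* Take $S_0$ together with all vertices ever changed, and let $W$ be a connected component of this set with $\mathrm{vol}(W)\ge\nu_0$. Initially $\mathcal H(g1_W)\le(4/\mu)\mathrm{vol}(S_0)$. Each change in $W$ lowers this quantity by at least $h^2d_v$. By (4) and (5), it never falls below $-h^2\mathrm{vol}(W)/2$. Hence

$$h^2\big(\mathrm{vol}(W)-\mathrm{vol}(S_0)\big)\le(4/\mu)\mathrm{vol}(S_0)+h^2\mathrm{vol}(W)/2 .$$

This gives $\mathrm{vol}(W)=O(q^{68})\,\mathrm{vol}(S_0)\le s_*$. Also $\nu_0\le s_*$. So every component of the final support of $g$ has volume at most $s_*$.

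*Few errors survive near $B$.* Let $U$ be the union of the components of the final support that meet $B$, and let $g'=g1_U$. Applying (P2) and (2) to each component gives $\mathcal D(g')\ge\frac{\phi^2}2\|g'\|^2=2h\|g'\|^2$.

For $v\in U$, lowering $g_v$ by $h$ gains less than $h^2d_v$. The coefficient of $g_v^2$ in $\mathcal H$ is at most $d_v$, so $\partial\mathcal H/\partial g_v\le2hd_v$. Multiply by $g_v$ and sum over $U$:

$$2\mathcal D(g')+4h\|g'\|_1-4h\|g'\|^2+\mathcal N_2(g')\le2h\|g'\|_1 .$$

It follows that $\mathcal N_2(g')\le-2h\|g'\|_1\le-2h^2\mathrm{vol}(U)$. By (5), we must have $\mathrm{vol}(U)<\nu_0$.

All errors in $B$ lie in $U$, so there are at most $4q\nu_0/\ell\le L$ of them. Taking $B$ to be a singleton proves the second assertion. A union bound over the pieces completes the proof. ∎

### B.4 Stage 4 contracts many pairs

Call a nonempty proper set $A$ *weak* if $|\partial A|<c$, the boundary being taken in $G$. By (A2), there are at most $\sqrt N$ weak sets.

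**Lemma 5.** *There is an integer $R=R(\gamma,b,\mu)$ with the following property. Suppose that $R\le|S|\le2L$, that $|\partial S|\le K_1\ell$, and that $S$ has no weak subset. Then, using only $G$ and $Y$, one can find distinct $u,v\in S$ and the value $x_ux_v$ in time $N^{o(1)}$.*

*Proof.* See Appendix E.3. ∎

Here and below, the degrees of $G$, its edge multiplicities and the sums of $Y$ over parallel edges are tabulated once per round.

We refine $G_1$ into *cells*, starting from its components. A subset $A$ of a cell $Q$ is *detachable* if it is connected in the current graph, fewer than $K\ell$ current edges leave it, and

$$R\le|A|\le\min\{2L,\ |Q|-R\}.$$

While a detachable set exists, delete the edges leaving it and replace $Q$ by $A$ and $Q\setminus A$. Let $j$ be the number of splits, $G_2$ the final graph, and $F=E(G_0)\setminus E(G_2)$. Then

$$|F|\le O(N\ell/q)+jK\ell.\tag{6}$$

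To implement this, call a vertex a *hub* if its current degree exceeds $\ell^2$. Detachable sets contain no hub, because $2Lk_0+K\ell\le\ell^2$. Each vertex lies in at most $\ell^{O(L)}=N^{o(1)}$ connected hub-free sets of size at most $2L$, and these can be enumerated. A set can become detachable only if it contains an endpoint of a newly deleted edge. The refinement therefore takes time $N^{1+o(1)}$.

**Case 1: $j\ge N/\sqrt q$.** Every split increases the number of cells with size in $[R,2L]$, so there are at least $j$ such cells. By (6), $|F|\le(K+1)j\ell$. Hence at most $j/2$ cells $S$ have $|\partial_0S|>K_1\ell$, and the others have $|\partial S|\le K_1\ell$ by (3). At most $\sqrt N$ cells contain a weak set. Lemma 5 thus applies to at least $j/3$ cells, and we contract one pair in each.

**Case 2: $j<N/\sqrt q$.** Now $|F|=O(N\ell/\sqrt q)$. Degrees, paths and hubs below refer to $G_2$. Put $\Delta=Rk_0+K\ell$ and make the following definitions.

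- A pair is *heavy* if both vertices have degree at most $\Delta$ and they are joined by at least $\gamma c/(4R^2)$ edges of $G_2$.
- A vertex is *marked* if it meets at least $\gamma c/(2R)$ edges of $F$, or lies in a weak set of fewer than $R$ vertices that is connected by heavy pairs.
- A vertex is *exposed* if it has degree at most $\Delta$ and is joined to a marked vertex by a path of fewer than $R$ heavy pairs, possibly none.
- An edge of $G_2$ is *safe* if neither endpoint is exposed.

These sets depend only on the graphs and can be computed in time $N^{1+o(1)}$. Each vertex lies in $O(1)$ heavy pairs, and $O(N/\sqrt q)$ vertices are marked. So $O(N/\sqrt q)$ vertices are exposed, and all but $O(N\ell/\sqrt q)$ edges of $G_0$ are safe. By (3), all but $\sqrt N$ vertices have degree at least $c$ in $G_0$. Therefore $N-o(N)$ vertices meet a safe edge, and contracting all safe edges removes at least $N/3$ vertices.

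It remains to decode a safe edge $e=uv$. Let $B_e$ be the set of vertices reachable from $u$ or $v$ by a path of length at most $3L$ that contains no hub. Then $|B_e|\le\ell^{O(L)}\le e^{\sqrt\ell}$. A *candidate* is a labeling $y$ obtained from $\hat x$ by flipping at most $L$ vertices of $B_e$. It *passes* if the following two tests hold for every connected hub-free set $A$ that contains $u$ or $v$ and has at most $2L$ vertices:

$$\text{(T1)}\qquad\sum_{f\in\partial_2A}Z_fy_f>0\quad\text{whenever }|\partial_2A|\ge K\ell;$$

$$\text{(T2)}\qquad\sum_{f\in\partial_2A}Y_fy_f\ge\gamma|\partial A|-|\partial A\setminus\partial_2A|.$$

We return $y_e$ for any passing candidate. The search takes time $\ell^{O(L^2)}=N^{o(1)}$ per edge.

**Lemma 6.** *With probability $1-2N^{-3}$, every safe edge $e$ has a passing candidate, and all its passing candidates satisfy $y_e=x_e$.*

*Proof.* The sets $B_e$ do not depend on $Z$, so Lemma 4 applies to them. With a suitable sign of $x$ on the component of $G_1$ containing $e$, the labeling $\hat x$ has at most $L$ errors in $B_e$ and none at hubs. This is trivially true also for components with at most $L$ vertices.

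The true labeling satisfies (T2) by (A1). It violates a given instance of (T1) with probability at most $e^{-\mu^2K\ell/2}=N^{-20}$, and there are $N^{1+o(1)}$ instances. Assume it satisfies them all. The tests involve only $B_e$ and hubs, so the candidate that agrees with $x$ on $B_e$ passes.

Suppose that $y$ passes and $y_e\ne x_e$. The set $D=\{w\in B_e:y_w\ne x_w\}$ has at most $2L$ vertices and contains exactly one endpoint of $e$, say $v$. We first find a connected hub-free set $A$, containing an endpoint of $e$, such that

$$|A|<R,\qquad|\partial_2A|<K\ell,\qquad y_f=-x_f\ \text{ for all }f\in\partial_2A.\tag{7}$$

Let $A$ be the component of $v$ in $G_2[D]$. Its outside neighbors are hubs or lie in $B_e\setminus D$, so $y_f=-x_f$ on $\partial_2A$. Both labelings satisfy (T1), which forces $|\partial_2A|<K\ell$. Since $A$ is not detachable, either $|A|<R$, which gives (7), or its cell $Q$ has $|Q\setminus A|<R$.

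In the latter case $|Q|\le3L$. So $Q$ has no hubs, and $B_e$ is the whole component of $e$ in $G_2$. Replace $A$ by the component of $u$ in $G_2[B_e\setminus D]$. This set has fewer than $R$ vertices, and all edges leaving it enter $D$. By (T1) again, it satisfies (7).

By (7), all vertices of $A$ have degree at most $\Delta$. Let $A'$ consist of the vertices reachable from the chosen endpoint by heavy pairs inside $A$. Fewer than $\gamma c/4$ edges of $G_2$ join $A'$ to $A\setminus A'$. The endpoint is not exposed, so $A'$ has no marked vertex. Thus $A'$ is not weak, and it meets fewer than $\gamma c/2$ edges of $F$. It follows that $|\partial_0A'|<K\ell+c<k_0$, and (3) gives

$$|\partial A'\setminus\partial_2A'|<\gamma c/2,\qquad\text{while}\qquad|\partial A'|\ge c.$$

Add the inequalities (T2) for $x$ and for $y$ on the set $A'$. The right side is at least $\gamma c$. On the left, the edges of $\partial_2A$ cancel, leaving less than $\gamma c/2$. This is a contradiction. ∎

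### B.5 The auxiliary signs can be reused

Define an *ideal run*, which follows the algorithm but uses the true value $x_e$ on every safe edge. Stage 1, the cells, the safe edges and the pairs from Lemma 5 are all chosen without reading $Z$. Hence the entire sequence of instances in the ideal run is independent of $\xi$.

Correct contraction preserves $Y_ex_e$ and $\xi_e$ on the surviving edges. Every cut of the contracted graph is a cut of the original one, so (A1) and (A2) are preserved too. The analysis above therefore applies to each ideal instance. On one with $N$ vertices, the actual round fails with probability at most $N^{-2}$. As $N$ strictly decreases, the two runs coincide except with probability

$$\sum_{N>\log n}N^{-2}=O(1/\log n).$$

Each round removes at least $N/(3\sqrt q)$ vertices, so there are $O(\log n\sqrt{\log\log n})$ rounds. Each costs $O(M\log n)+n^{1+o(1)}$. The final search examines at most $2^{\log n}\le n$ labelings. By (A1) and connectivity, its only maximizers are $\pm x$. This proves Theorem 2. ∎

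## Appendix C: Recoverability Implies Stability

We now prove Theorem 1. An estimator can discard samples, so $\lambda'/(1+\epsilon)$ is recoverable. We may thus assume $\lambda'=(1+\epsilon)\lambda$. For the analysis, divide the samples into independent *base* samples, with rates $\lambda$, and *extra* samples, with rates $\epsilon\lambda$.

Index cuts by nonempty sets $S$ that avoid vertex $1$, and let $\lambda(S)$ be the total base rate across $S$. Let $W(S)$ and $W'(S)$ be the sums of $O_ex_e$ over the base and extra samples across $S$, respectively. Their laws do not depend on $x$. Put

$$\beta=\log\frac{1-\theta}\theta,\qquad\Omega=\sum_Se^{-\beta W(S)}.$$

### C.1 There are few small cuts

Give $x$ the uniform prior, and let $\pi$ be the posterior on classes $\{\pm x\}$ given the base samples. The true class has posterior mass $1/(1+\Omega)$. By recoverability,

$$\mathbb E\frac1{1+\Omega}=\mathbb E\sum_y\pi(y)^2\ge\Big(\mathbb E\max_y\pi(y)\Big)^2\to1 .$$

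So $\mathbb P(\Omega<1)\to1$. When $\Omega<1$, every $W(S)$ is positive. A cut receives no base sample with probability $e^{-\lambda(S)}$, and therefore $\lambda_*:=\min_S\lambda(S)\to\infty$.

Let $k$ range over $\lambda_*,2\lambda_*,4\lambda_*,\dots$, and put $\mathcal C_k=\{S:k\le\lambda(S)<2k\}$. Note that $\sum_ke^{-ak}\to0$ for every fixed $a>0$.

By Markov's inequality, with probability at least $1/2$ the cuts in a nonempty class $\mathcal C_k$ have on average at most $4k$ base samples. In that event Jensen's inequality gives $\Omega\ge|\mathcal C_k|e^{-4\beta k}$. Hence, for large $n$,

$$|\mathcal C_k|\le e^{4\beta k}\quad\text{for all }k.\tag{8}$$

By (8) and the Poisson tail bound, there is $C_0=C_0(\theta)$ such that, with probability $1-o(1)$, the multigraph of all samples satisfies

$$|\partial S|\le C_0k\quad\text{for all }k\text{ and all }S\in\mathcal C_k.\tag{9}$$

### C.2 The extra samples create a linear margin

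Set $\alpha=\epsilon J/(2\beta)$ and $a=\alpha^2/(16C_0)$. Call the locations of the base samples *good* if they satisfy (9) and the conditional probability of $\Omega<1$ is at least $3/4$. They are good with probability $1-o(1)$.

Condition on good locations. The function $\max_{S\in\mathcal C_k}(-W(S))$ of the noise is convex and $\sqrt{C_0k}$-Lipschitz, and its median is negative. By Fact 2.1, it is at least $\alpha k$ with probability at most $4e^{-ak}$.

Draw $x'$ from the posterior, and let $S'$ be the cut on which it differs from $x$. Given the data, $x$ and $x'$ are exchangeable. Swapping them fixes $S'$ and negates $W(S')=\frac12\sum_eO_e(x_e-x'_e)$. Define

$$\Omega_k=\sum_{S\in\mathcal C_k:\ W(S)\ge\alpha k}e^{-\beta W(S)}.$$

Then

$$\mathbb E\frac{\Omega_k}{1+\Omega}=\mathbb P\big(S'\in\mathcal C_k,\ W(S')\ge\alpha k\big)=\mathbb P\big(S'\in\mathcal C_k,\ W(S')\le-\alpha k\big)\le4e^{-ak}.$$

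So with probability $1-o(1)$ the base samples satisfy $\Omega<1$ and $\Omega_k\le e^{-ak/2}$ for all $k$. Condition on such base samples. Since $\Omega<1$, at most $e^{\beta\alpha k}$ cuts have $W(S)<\alpha k$.

The Poisson moment generating function gives

$$\mathbb Ee^{-\beta W'(S)}=1,\qquad\mathbb Ee^{-\beta W'(S)/2}=e^{-\epsilon J\lambda(S)}.$$

Apply Markov's inequality, using the first identity when $W(S)\ge\alpha k$ and the second when $0<W(S)<\alpha k$. For $\omega>0$, we obtain

$$\mathbb P\big(\exists S\in\mathcal C_k:\ W(S)+W'(S)\le\omega k\big)\le e^{\beta\omega k}\big(e^{-ak/2}+e^{\beta\alpha k-\epsilon Jk}\big).$$

Take $\omega=\min\{a,\epsilon J\}/(4\beta)$ and sum over $k$. With probability $1-o(1)$,

$$|\partial S|\ge\sum_{e\in\partial S}O_ex_e>\omega k\quad\text{for all }k\text{ and all }S\in\mathcal C_k.\tag{10}$$

By (8) and (10), the number of nonempty proper sets $A$ with $|\partial A|\le t$ is at most $2\sum_{k\le t/\omega}e^{4\beta k}\le e^{5\beta t/\omega}$. This is (A2) with $b=\max\{1,5\beta/\omega\}$.

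### C.3 Stage 0 preserves the margin

For a small constant $\mu>0$, define

$$\mu_0=1-2\theta,\qquad\mu_1=\frac{\mu_0-\mu}{1-\mu_0\mu},\qquad\mu_2=\frac{\mu_1-\mu}{1-\mu_1\mu}.$$

Stage 0 treats each sample independently. With probability $(1+\mu_1\mu)/2$, it sets $(Y_e,Z_e)=(O_e,O_e)$. Otherwise it sets $(Y_e,Z_e)=(\sigma O_e,-\sigma O_e)$, where $\sigma$ is an independent sign of mean $\mu_2/\mu_0$. Since $\mu_0=(\mu_1+\mu)/(1+\mu_1\mu)$,

$$\mathbb E[Y_ex_e]=\mu_1,\qquad\mathbb E[Z_ex_e]=\mu,\qquad\mathbb E[Y_eZ_e]=\mu_1\mu.$$

Uncorrelated signs are independent. So, given the multigraph and $Y$, the variables $Z_ex_e$ are independent with mean $\mu$.

The probability $p_\mu=\mathbb P(Y_e\ne O_e)$ tends to zero with $\mu$. The number of such changes across $S\in\mathcal C_k$ is Poisson with mean at most $4kp_\mu$. It reaches $\omega k/4$ with probability at most $(16ep_\mu/\omega)^{\omega k/4}$. Choose $\mu=\mu(\theta,\epsilon)$ so that this is at most $e^{-(4\beta+1)k}$. By (8)–(10), with probability $1-o(1)$ all cuts satisfy

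$$\sum_{e\in\partial S}Y_ex_e\ge\frac{\omega k}2\ge\frac\omega{2C_0}|\partial S|.$$

This is (A1). The number of samples is at most $2m$ with probability $1-o(1)$, so Theorem 1 follows from Theorem 2. ∎

## Appendix D: Proof of Corollary 1

The lower bound in [1, Appendix D] places no restriction on $r$. By Theorem 1, it suffices to show that $m=(1+\epsilon)m^*$ is recoverable for every $\epsilon>0$. For $r>\log^4n$ this is [1, Theorem 1], so let $3\le r\le\log^4n$. By the Chernoff bound, flipping a set $S$ fails to lower the likelihood with probability at most $n^{-(1+\epsilon)|\partial S|/(2r)}$.

Color the ring by membership in $S$, and suppose there are $t\ge2$ color changes. The two vertices at a change have $2r-2$ common neighbors, each of which supplies a cut edge. Each cut edge is counted at most four times, so $|\partial S|\ge t(r-1)/2\ge tr/3$.

The maximal monochromatic runs of length at least $r$ divide the changes into $k$ blocks. No edge spans changes in two different blocks. Each block accounts for at least $2r$ cut edges:

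- If its flanking runs have the same color, it has at least two cut edges of each length $i\le r$.
- Otherwise it has at least $i$ cut edges of each length $i\le r$, for a total of at least $r(r+1)/2\ge2r$.

Thus $|\partial S|\ge2rk$. If there is no such run, take $k=1$; the inequality still holds because $t\ge n/r$. At most $n^kr^t$ cuts have given $(k,t)$. The maximum likelihood estimator therefore fails with probability at most

$$\sum_{t\ge2}\sum_{k\le t}n^kr^t\,n^{-k-\epsilon t/6}\to0.\qquad∎$$

## Appendix E: Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Put $\delta_1=N^{-1/q}$. We begin with a subroutine.

**Claim.** *Let $C$ be a connected multigraph of volume $s\in[\ell^{1.1},2k_0N]$, and let $\kappa=32s^\eta$. In time $sN^{o(1)}$ and with probability $1-N^{-9}$, one can find one of the following:*

- *(a) a set of conductance at most $q^{-5}$, with volume between $sN^{-o(1)}$ and $s^{1-\eta}/2$;*
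- *(b) a set $T$ of volume at most $q\delta_1s$, such that all nonempty $A\subseteq C\setminus T$ of volume at most $s/\kappa^2$ have conductance at least $q^{-16}$.*

*Proof.* Let $P$ be the lazy random walk on $C$, killed on a set $T$ that is initially empty. It is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. Put $p_t(v,w)=P^t(v,w)/d_w$. We maintain $p_t(v,w)\le1/a$ for all $v,w\notin T$, starting from $a=1$ and $t=\lceil16q^{10}\log s\rceil$.

In each phase, let $a'=\min\{aN^{1/\log_2q},\,s/\kappa\}$. By applying $P^t$ to $O(\ell)$ Gaussian vectors, estimate all the numbers $p_{2t}(v,v)=\|p_t(v,\cdot)\|^2$. This yields a set $U$ that contains every vertex with $p_{2t}(v,v)>1/a'$, and only vertices with $p_{2t}(v,v)>1/(2a')$.

*Suppose $\mathrm{vol}(U)\le\delta_1s$.* Add $U$ to $T$ and replace $(a,t)$ by $(a',2t)$. The invariant persists, because $p_{2t}(v,w)^2\le p_{2t}(v,v)p_{2t}(w,w)$ and further killing only lowers the kernel.

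After at most $2\log_2q$ such phases we reach $a=s/\kappa$, with $t\le17q^{12}\log s$, and stop. If $A\subseteq C\setminus T$ has volume at most $s/\kappa^2$ and conductance $\psi$, Jensen's inequality gives

$$e^{-t\psi}\le(1-\psi/2)^t\le\frac{\langle1_A,P^t1_A\rangle}{\mathrm{vol}(A)}\le\frac{\kappa\,\mathrm{vol}(A)}s\le\frac1\kappa .$$

So $\psi\ge\eta\log s/t\ge q^{-16}$, which is outcome (b).

*Suppose $\mathrm{vol}(U)>\delta_1s$.* Draw $k=\lceil\delta_1s/a'\rceil$ independent vertices $v_i\in U$, with probabilities proportional to degree. Note that $ka'\le2s/\kappa$. Put $f_0=\sum_i1_{v_i}/d_{v_i}$ and $f=P^tf_0=\sum_ip_t(v_i,\cdot)$, extended by zero on $T$. Then

$$\|f_0\|\le k,\qquad\|f\|_1\le k,\qquad\|f\|^2\ge k/(2a').$$

The sequence $m_i=\langle f_0,P^if_0\rangle$ is log-convex, so $m_{2t+1}/m_{2t}\ge(m_{2t}/m_0)^{1/(2t)}\ge s^{-1/(2t)}$. Hence

$$\mathcal D(f)=2(m_{2t}-m_{2t+1})\le\frac{\log s}t\|f\|^2 .$$

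Each $f(w)$ is a sum of $k$ independent terms in $[0,1/a]$. If $k\ge2$, its mean is at most $k/\mathrm{vol}(U)\le2/a$. By the Chernoff bound, $\max f\le\ell^2/a$ with probability $1-N^{-10}$. For $k=1$ this bound is immediate.

Let $g=(f-\|f\|^2/(4k))_+$. Then $\mathcal D(g)\le\mathcal D(f)$ and $\|g\|^2\ge\|f\|^2/2$. The support of $g$ has volume at most $4k^2/\|f\|^2\le8ka'\le s^{1-\eta}/2$.

In the first integral of (2), level sets of volume below $\|g\|^2/(2\max g^2)$ contribute at most half. Some other level set therefore has conductance at most

$$\frac{2\sqrt{2\mathcal D(g)}}{\|g\|}\le4\sqrt{\frac{\log s}t}\le q^{-5}.$$

Its volume is at least $ka^2/(8a'\ell^4)\ge\delta_1s(a/a')^2/(8\ell^4)=sN^{-o(1)}$. Sorting $g$ finds this set, which is outcome (a). ∎

**The decomposition.** Between iterations, repeatedly isolate vertices of degree below $\ell/q$ in unfinished components. Then declare all components of volume at most $\ell^{1.1}$ finished; they have at most $q\ell^{0.1}\le L$ vertices. An iteration on an unfinished component $C$ of volume $s$ has four steps.

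1. Run the subroutine. In outcome (a), delete the boundary of the set found and end the iteration.

2. In outcome (b), use Fact 1.1 to find $C'\subseteq C\setminus T$ minimizing $|\partial C'|+\frac12q^{-16}\mathrm{vol}(C\setminus C')$. Isolate the vertices of $C\setminus C'$. Let $s'$ be the new volume of $C'$.

3. Apply Fact 1.2 to $C'$ with $\varepsilon=(\log s)^{-18}$. If a set is found, delete its boundary and end the iteration.

4. Apply Fact 1.3 to $C'$. If more than $\delta s'$ edges have estimated resistance above $\rho$, delete them all. Otherwise declare $C'$ finished.

**Properties of finished pieces.** In Step 2, comparison with $C\setminus T$ gives $\mathrm{vol}(C\setminus C')\le4q^{17}\delta_1s$, so $s'\ge s/2$. For $A\subseteq C'$, comparison with $C'\setminus A$ gives

$$2|E(A,C'\setminus A)|\ge|\partial A|-\tfrac12q^{-16}\mathrm{vol}(A),$$

where the right side is measured in $C$. Taking $A$ to be a singleton shows that each vertex of $C'$ keeps at least a quarter of its degree, which proves (P1). A set of new volume at most $s/(4\kappa^2)=s^{1-2\eta}/4096$ thus has old volume at most $s/\kappa^2$. By (b), its new conductance is at least $q^{-16}/4\ge\phi$, which proves (P2). Steps 3 and 4 certify (P3) and (P4).

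**Running time.** Since $(\log s)^{-18}<\phi$, a set found in Step 3 has volume above $s/(4\kappa^2)\ge\delta s$. An iteration that reaches Step 2 without finishing therefore leaves components of volume at most $(1-\delta)s$. An iteration that ends in Step 1 leaves components of volume at most $(1-N^{-o(1)})s$.

Each edge thus takes part in $N^{o(1)}$ iterations, each costing $N^{o(1)}$ per edge. There are $O(N\ell)$ iterations in all, so the total failure probability is at most $N^{-3}$.

**Deleted edges.** Isolating low-degree vertices costs at most $N\ell/q$ edges. We bound the four steps separately.

*Step 1.* Charge $q^{-5}d_v$ to each vertex of the set found. The logarithm of the volume of its component shrinks by a factor $1-\eta$. So each vertex is charged $O(q/\eta)=O(q^4)$ times, and the total is $O(N\ell/q)$.

*Step 2.* Each vertex takes part $O(\ell/\delta)$ times. The total is $O(\ell/\delta)\cdot q^{17}\delta_1\cdot N\ell=o(N)$.

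*Step 3.* Charge $(\log s)^{-18}d_v$ to each vertex of the set found. The volume of its component at least halves. The total is $O(N\ell)\sum_{i\ge q}i^{-18}=O(N\ell/q)$.

*Step 4.* Let $\mathcal L=\sum_e\chi_e\chi_e^\top$ be the Laplacian of the whole current graph, where $\chi_e$ is a signed incidence vector. The potential $\log\det(I+\ell^{38}\mathcal L)$ is nonnegative and never increases. By concavity, it starts at no more than $N\log(1+2k_0\ell^{38})=O(Nq)$.

After Step 3, the nonzero Laplacian eigenvalues of $C'$ are at least $\ell^{-38}$. Each edge deleted in Step 4 has resistance above $\rho/2$, so it satisfies $\chi_e^\top(\mathcal L+\ell^{-38}I)^{-1}\chi_e\ge\rho/4$. Since $\log\det(I-X)\le-\operatorname{tr}X$ for $0\preceq X\prec I$, the potential drops by at least $\rho/4$ per deleted edge. The total is $O(Nq/\rho)=O(N\ell/q)$. ∎

### E.2 Proof of Lemma 2

Define $\Phi_\varepsilon(\zeta)=\sup\sum_e(\zeta_e-\varepsilon)D_e$, the supremum being over unit vectors. This function is convex in $\zeta$, nonincreasing in $\varepsilon$, and positively homogeneous in $(\zeta,\varepsilon)$. We have $\Phi=\Phi_{\mu/2}(\mu-\xi)$.

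**Symmetrization.** Let $\sigma_e$ be independent uniform signs. The variables $\mu-\xi_e$ are centered and lie in $[-2,2]$, so convexity gives $\mathbb E\Phi\le\mathbb E\Phi_{\mu/2}(2\sigma)$.

Let $T=s/2$ be the number of edges. Draw independent uniform edges $e_1,\dots,e_T$ and independent uniform signs $\sigma'_i$, and put $\zeta=\sum_i\sigma'_i1_{e_i}$. Couple these with $\sigma$ so that the first draw of $e$ uses $\sigma_e$. Then $\mathbb E[\zeta\mid\sigma]=\varpi\sigma$, where $\varpi=1-(1-1/T)^T\ge1/2$. By Jensen's inequality,

$$\mathbb E\Phi\le\mathbb E\Phi_{\mu/2}(2\zeta/\varpi)\le4\,\mathbb E\Phi_{\mu/8}(\zeta).\tag{11}$$

**A barrier process.** Let $\mathcal L$ be the Laplacian of the piece, and put $a_e=(\mathcal L^+)^{1/2}\chi_e$. Then $\sum_ea_ea_e^\top\preceq I$, and $|a_e|^2$ is the effective resistance of $e$. Set

$$\tau=\mu/16,\qquad\tau_i=\tau(1+i/T),\qquad p=\lfloor\tau^2/(8\rho)\rfloor\ge2.$$

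Start from $X_0=0$. At step $i$, put $Q_i=(\tau_iI-X_{i-1})^{-1}$, $a=a_{e_i}$ and $r=a^\top Q_ia$. If $r\le4\rho/\tau$, *accept* the draw and set $X_i=X_{i-1}+\sigma'_iaa^\top$. Otherwise *reject* it and set $X_i=X_{i-1}$.

Accepted draws have $r<1$, so $X_i\prec\tau_iI$ throughout. In particular $X_T\prec(\mu/8)I$, so the accepted draws contribute at most $\frac\mu8\sum_eD_e$ to $\sum_e\zeta_eD_e$. As $D_e\le1$,

$$\Phi_{\mu/8}(\zeta)\le\text{the number of rejected draws}.\tag{12}$$

**The potential.** Let $\Psi_i=\operatorname{tr}(\tau_iI-X_i)^{-p}$. For an accepted draw, write $w=Q_i^{1/2}a$. Then $(\tau_iI-X_i)^{-1}=Q_i^{1/2}(I-\sigma'_iww^\top)^{-1}Q_i^{1/2}$, and Fact 2.3 gives

$$\Psi_i\le\operatorname{tr}Q_i^p+\frac{(1-\sigma'_ir)^{-p}-1}r\,a^\top Q_i^{p+1}a .$$

Since $pr\le\tau/2\le1/4$, Taylor's theorem bounds the mean of $(1-\sigma'_ir)^{-p}-1$ by $2p^2r^2$. Averaging over the edge as well,

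$$\mathbb E[\Psi_i\mid X_{i-1}]\le\operatorname{tr}Q_i^p+\frac{8p^2\rho}{\tau T}\operatorname{tr}Q_i^{p+1}\le\operatorname{tr}Q_i^p+\frac{p\tau}T\operatorname{tr}Q_i^{p+1}\le\Psi_{i-1}.$$

The last step uses the convexity of $t\mapsto\operatorname{tr}(tI-X_{i-1})^{-p}$. Hence $\mathbb E\operatorname{tr}Q_i^p\le\Psi_0\le s\tau^{-p}$ for all $i$.

**Counting rejections.** We have $Q_i\preceq\frac2\tau\big(I+(\tau Q_i/2)^p\big)$. So an edge with $|a_e|^2\le\rho$ can be rejected at step $i$ only if $a_e^\top(\tau Q_i/2)^pa_e>\rho$. At most $\operatorname{tr}(\tau Q_i/2)^p/\rho$ edges satisfy this, and that bound has mean at most $s2^{-p}/\rho$.

Each of the $T$ draws is uniform over $T$ edges. By (P4), the expected number of rejections is therefore at most $\delta s+s2^{-p}/\rho$. Since $p=\Theta(\ell/q^2)$, the lemma follows from (11) and (12). ∎

### E.3 Proof of Lemma 5

For $A\subseteq S$, let $\mathrm{out}(A)=|E(A,S^c)|$. Call a labeling $y\in\{\pm1\}^S$ *plausible* if

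$$\sum_{e\in E(A,S\setminus A)}Y_ey_e+\mathrm{out}(A)\ge\gamma|\partial A|\qquad\text{for all }A\subseteq S.$$

By (A1), the restriction of $x$ is plausible. All plausible labelings can be listed in time $2^{O(L)}=N^{o(1)}$. It suffices to show that, for a large enough constant $R$, some pair $u\ne v$ has the same value $y_uy_v$ in all of them.

Suppose two distinct plausible labelings differ exactly on $D$. Adding their inequalities for $A=D$ gives $\mathrm{out}(D)\ge\gamma|\partial D|$. Since $D$ is not weak,

$$|\partial D|\le K_1\ell/\gamma,\qquad\frac{\mathrm{out}(D)}{\mathrm{out}(S)}\ge\frac{\gamma c}{K_1\ell}=\frac\gamma{2bK_1}.\tag{13}$$

Let $\mathcal F$ be the family of sets on which plausible labelings differ from $x$. Any $k$ members $D_1,\dots,D_k$ partition $S$ into classes according to membership. Each class has at least $c$ boundary edges, all lying in $\partial S\cup\partial D_1\cup\dots\cup\partial D_k$. By (13), there are at most $(k+1)K_2$ classes, where $K_2=4bK_1/\gamma$.

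If $\mathcal F$ shatters $2^k$ points, then some $k$ members separate these points pairwise, so $2^k\le(k+1)K_2$. The VC dimension of $\mathcal F$ is therefore bounded by a constant. By (13), its members are also separated by a constant under the probability measure $\mathrm{out}(\cdot)/\mathrm{out}(S)$. Fact 2.2 gives $|\mathcal F|\le K_3$ for a constant $K_3=K_3(\gamma,b,\mu)$.

The whole family thus partitions $S$ into at most $(K_3+1)K_2$ classes. Take $R$ larger than this number. Then some class contains two vertices $u,v$, and every plausible labeling has $y_uy_v=x_ux_v$. ∎
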